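# On a Stochastic Approximation Theorem for PAC Learning: A Short Proof from the Degeneracy of Its Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract—** Rao, Uppuluri and Oblow used martingale inequalities to obtain convergence and sample size bounds for a stochastic approximation algorithm for PAC learning. Their main theorem, as stated in 1994, is proved here in one paragraph of single-variable calculus: its two gradient conditions force the expected error to vanish identically. For sigmoidal networks with unrestricted weights, the hypotheses cannot be met at all. A separate elementary argument gives convergence and finite sample bounds for bounded errors under a descent condition along one ray. That condition is restrictive but satisfiable. Neither argument uses martingale theory.

**Keywords—** PAC learning, stochastic approximation, sigmoidal networks, sharp minima, finite sample bounds.

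## I. INTRODUCTION

The *Probably Approximately Correct* (PAC) model of Valiant [9] asks for an error guarantee after finitely many examples. Rao, Uppuluri and Oblow [5] sought such guarantees for an algorithm that adjusts the weights of a network after each example. Their main result [5, Theorem 2] assumes that the expected error has a Lipschitz gradient and satisfies a descent condition. It asserts three kinds of convergence, a sample size for a single iterate, and a sample size for a bound uniform in time.

The proof in [5] derives a conditional drift inequality from Taylor's formula. It then applies the almost supermartingale theorem of Robbins and Siegmund [7] and three results of Polyak [4], one of which is a maximal inequality. Almost supermartingales remain a standard tool for related results (for example, Karandikar and Vidyasagar [2] and Weissmann [11]). We know of no different proof of the theorem itself. The abstract of the journal version [6] also describes a martingale argument, but we have not seen its full text, and our claims concern the statement in [5].

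We prove every part of that statement by following the expected error along a line to its first zero. The descent condition makes the slope there negative, while nonnegativity makes it zero. Hence the error cannot have been positive to begin with. This replaces the Taylor expansion, the drift inequality and all four imported results.

The underlying principle, that a smooth function cannot have a sharp minimum, is well known. See Roulet and d'Aspremont [8, Section 2.2] for convex functions, and [2] for the related inequality $\|\nabla f\|^2\le 2L(f-\inf f)$. Nguyen et al. [3] discuss a similar conflict between two other common assumptions, strong convexity and bounded gradients. Our contribution is to observe that the principle settles the theorem of [5].

Two issues arise from a proof of this kind.

- (a) *Content of the hypotheses:* The theorem is true for a degenerate reason. For the networks defined in [5] it is vacuous, since their expected error always has a point of nondifferentiability (Proposition 1).
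- (b) *Bounds without degeneracy:* One may ask what survives when the conflict is removed. For errors bounded by one, we drop the Lipschitz condition and allow a corner where the expected error reaches zero. Convergence and finite sample bounds then follow from a single scalar recursion (Theorem 2). The proof of the main theorem does not depend on this supplement.

Section II fixes the notation. Section III-A proves the theorem of [5], and Section III-B treats the weaker condition.

## II. PRELIMINARIES

### A. PAC Learning

Let $P_X$ be a distribution on $X=[0,1]^d$, let $C$ be a class of measurable subsets of $X$, and fix a concept $c\in C$. The examples are $(x_n,1_c(x_n))$, where $x_0,x_1,\dots$ are independent with law $P_X$. Hypotheses are functions $h(w,\cdot)$ indexed by $w\in\mathbb R^N$, with $h$ jointly measurable and bounded in $x$ for each $w$. The *expected error* is

$$\mu(w)=\int_X |h(w,x)-1_c(x)|\,dP_X\ \ge 0 .$$

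Throughout, $0<\epsilon,\delta<1$. The PAC requirement on an estimate $w_n$ is $P[\mu(w_n)<\epsilon]>1-\delta$.

### B. Approximation by Networks

The hypotheses in [5] are the networks

$$h(w,x)=\sum_{j=1}^M a_j\,\sigma(b_j^Tx-t_j). \tag{2.2.1}$$

Here $\sigma:\mathbb R\to[0,1]$ is continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The vector $w$ lists all the $a_j,b_j,t_j$, so $N=(d+2)M$. Only Proposition 1 uses this form. The proofs of both theorems apply to general families $h$.

### C. Stochastic Approximation Algorithms

Write $\mathbf 1=(1,\dots,1)^T$. Given a fixed starting point $w_0$ and deterministic step sizes $\gamma_n>0$, the *basic algorithm* is

$$w_{n+1}=w_n-\gamma_ns_n\mathbf 1,\qquad s_n=|h(w_n,x_n)-1_c(x_n)|. \tag{2.3.1}$$

This is the update analyzed in [5]. Since $x_n$ is independent of $w_n$, we have $E[s_n\mid w_n]=\mu(w_n)$.

## III. ALGORITHMS FOR PAC LEARNING

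The assumptions of [5] are as follows.

**Condition 1** *For each $c\in C$ and $\alpha>0$, some $w\in\mathbb R^N$ satisfies $|h(w,x)-1_c(x)|<\alpha$ outside a set of Lebesgue measure at most $\alpha$.*

**Condition 2** *The function $\mu$ is differentiable on $\mathbb R^N$, and $\nabla\mu$ is Lipschitz with constant $L>0$.*

**Condition 3** *For some $\theta>0$, we have $\nabla\mu(w)^T\mathbf 1\ge\theta$ whenever $\mu(w)>0$.*

In [5], the inequality of Condition 3 appears multiplied by $\mu(w)$, which is equivalent. The positivity of $\theta$ is implicit there, in requirements such as $\gamma_n<1/\theta$. Proposition 1 shows that nothing is lost by making it explicit.

### A. Basic Algorithm

**Theorem 1** ([5, Theorem 2]) *Assume Conditions 1–3. Then the iterates (2.3.1) have the following properties.*

*(i) (a) If $\sum\gamma_j^2<\infty$, then $\mu(w_n)$ converges to a finite random variable $\mu(w)$.*

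*(b) If $\gamma_n\to0$ and $\sum\gamma_j=\infty$, then $E[\mu(w_n)]\to0$.*

*(c) If, in addition to (b), $\lim_n\frac1\theta\left(\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\right)\ge1$, then $\mu(w_n)\to0$ almost surely.*

*(ii) Suppose $\gamma_j<1/\theta$ for all $j$, and put $\eta=LN/(2\theta^2)$. Then $P[\mu(w_n)<\epsilon]>1-\delta$ when*

$$\prod_{j=0}^{n-1}(1-\theta\gamma_j)=\frac{\epsilon\delta-\eta}{1-\eta}\qquad\text{or}\qquad\sum_{j=0}^{n-1}\gamma_j=\frac1\theta\ln\frac{1-\eta}{\epsilon\delta-\eta}. \tag{3.1.1}$$

*(iii) Suppose $\gamma_j\le1/\theta$, $\gamma_j\to0$, $\sum\gamma_j=\infty$ and $1/\gamma_{j+1}-1/\gamma_j\ge\rho\theta\ge\theta$. Then $P[\mu(w_m)<\epsilon\text{ for all }m]>1-\delta$ for a sample size $n$ with*

$$\sum_{j=0}^{n-1}\gamma_j=\ln\left[\frac{1+\delta}{\epsilon\delta}\left(1+\frac{LN\gamma_0}{2\theta}\right)\right]. \tag{3.1.2}$$

**Proof:** We show that $\mu\equiv0$. Suppose $\mu(w)>0$, and let $g(t)=\mu(w-t\mathbf 1)$ for $t\in\mathbb R$. The function $g$ is nonnegative, and it is continuously differentiable by Condition 2. By Condition 3, $g'\le-\theta$ wherever $g>0$. If $g$ stayed positive on $[0,\infty)$, we would have $g(t)\le g(0)-\theta t<0$ for large $t$. So $g$ has a first positive zero $T$, and letting $t\uparrow T$ gives $g'(T)\le-\theta$. But $T$ minimizes $g$ on $\mathbb R$, so $g'(T)=0$, a contradiction. Thus $\mu(w_n)=0$ for every $n$ and every sample. All the limits in (i) equal $0=\mu(w_0)$, and the events in (ii) and (iii) have probability one. $\square$

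The proof covers (iii) whether the event ranges over all $m\ge0$ or over $m\ge n$. It uses neither Condition 1 nor the form of the update. It therefore also covers the update with signed errors, as well as the remaining results of [5].

**Corollary 1** *Under Conditions 2 and 3, every random sequence of weights satisfies $P[\mu(w_n)<\epsilon\text{ for all }n]=1$. In particular, the conclusions of [5, Corollary 2] for constant and harmonic steps hold, as do those of [5, Theorem 3] for the batching algorithm.*

For the networks (2.2.1), Condition 2 fails even on its own.

**Proposition 1** *For the family (2.2.1) with $M\ge1$, and for any $P_X$ and $c$, there is a point of $\mathbb R^N$ at which $\mu$ is not differentiable.*

**Proof:** Take $b_1=0$ and choose $t_1$ with $\sigma(-t_1)>0$. Put $a_1=z/\sigma(-t_1)$ and set all other weights to zero. As $z$ varies, $w$ traces a line on which $h(w,\cdot)\equiv z$. On this line,

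$$\mu=(1-p)|z|+p|z-1|,\qquad p=P_X(c).$$

This function has a corner at $z=0$ if $p<1$, and at $z=1$ if $p>0$. $\square$

For these networks, then, Theorem 1 holds vacuously whatever the sign of $\theta$. Changing the family, for instance by squashing the output into $[0,1]$, may restore smoothness. Conditions 2 and 3 together still force $\mu\equiv0$.

### B. Basic Algorithm Without Smoothness

We now keep the descent condition, but only on the ray that contains the iterates, and allow a corner at zero. We also assume the bound $s_n\le1$, which the proof in [5] uses.

**Condition 4** *We have $|h-1_c|\le1$. The function $g(t)=\mu(w_0-t\mathbf 1)$ is continuous on $[0,\infty)$. For some $\theta>0$, it has a derivative $g'(t)\le-\theta$ at each $t>0$ with $g(t)>0$.*

Write $z_+=\max(z,0)$. For an example, take $d=N=1$, $P_X$ uniform, $c=[0,\frac12]$ and $w_0=1/\theta$. Let $h(w,\cdot)$ be the indicator of $\{x\le\max(\theta w,\frac12)\}$. Then $g(t)=(\frac12-\theta t)_+$, so Condition 4 holds with positive initial error.

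Put $\mu_j=\mu(w_j)$, $\nu_j=\theta\gamma_j$ and $\Pi_n=\prod_{j<n}(1-\nu_j)$. Given $n\ge1$, call $\kappa\in[0,1]$ *admissible* if the *overshoot* $(\nu_js_j-\mu_j)_+$ is at most $\kappa\nu_j$ almost surely for all $j<n$. The value $\kappa=1$ is always admissible.

**Theorem 2** *Under Condition 4, the errors $\mu_n$ of the iterates (2.3.1) are nonincreasing, and*

$$P[\mu_m<\epsilon\text{ for all }m\ge n]\ \ge\ 1-E[\mu_n]/\epsilon. \tag{3.2.1}$$

*The following also hold, with $n\ge1$ and $\kappa$ admissible in (ii) and (iii).*

*(i) The sequence $\mu_n$ converges. If the steps are bounded and $\sum\gamma_j=\infty$, then $\mu_n\to0$ in mean and almost surely.*

*(ii) If $\gamma_j\le1/\theta$ for all $j$, then*

$$E[\mu_n]\le\Pi_n+\kappa\min\Big(1-\Pi_n,\ \max_{j<n}\nu_j\Big).$$

*(iii) If $\gamma_0\le1/\theta$ and $1/\gamma_{j+1}-1/\gamma_j\ge\theta$ for all $j$, then*

$$E[\mu_n]\le(1+\kappa)\exp\Big(-\theta\sum_{j<n}\gamma_j\Big).$$

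**Proof:** Let $t,u\ge0$ and suppose $g(t+u)>0$. Then $g$ has no zero in $[t,t+u]$, since after the last such zero it would decrease from $0$. The mean value theorem gives $g(t+u)\le g(t)-\theta u$. In all cases, therefore, $g(t+u)\le(g(t)-\theta u)_+$, and so

$$\mu_{j+1}\le(\mu_j-\nu_js_j)_+=\mu_j-\nu_js_j+(\nu_js_j-\mu_j)_+ .$$

Thus $\mu_j$ is nonincreasing, and Markov's inequality gives (3.2.1).

Let $v_j=E[\mu_j]=E[s_j]$ and $q_j=P[\mu_j>0]$, so that $v_j\le q_j\le1$. On $\{\mu_j=0\}$ we have $s_j=0$ almost surely. Up to a null set, the overshoot is therefore positive only on $\{\mu_j>0=\mu_{j+1}\}$, an event of probability $q_j-q_{j+1}$. Taking expectations gives

$$v_{j+1}\le(1-\nu_j)v_j+\kappa\nu_j(q_j-q_{j+1}),\qquad j<n. \tag{3.2.2}$$

*Part (i).* Convergence follows from monotonicity. Summing (3.2.2) with $\kappa=1$ gives $\sum_j\nu_jv_j\le1+\sup_j\nu_j$. Since $v_j$ is nonincreasing and $\sum\nu_j=\infty$, we get $v_j\to0$. The nonnegative limit of $\mu_j$ has mean zero, so it vanishes almost surely.

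*Part (ii).* Iterating (3.2.2) gives

$$v_n\le\Pi_n+\kappa\sum_{j<n}(q_j-q_{j+1})\beta_j,\qquad\beta_j=\nu_j\prod_{j<k<n}(1-\nu_k).$$

Here $0\le\beta_j\le\nu_j$, and $\sum_{j<n}\beta_j=1-\Pi_n$ by telescoping. Each $\beta_j$ is thus at most the stated minimum. The differences $q_j-q_{j+1}$ are nonnegative with sum at most one, which proves the bound.

*Part (iii).* Let $r_j=1/\nu_j$, so that $r_0\ge1$ and $r_j\ge r_{j-1}+1$. Define

$$u_0=1,\qquad u_{j+1}=\frac{r_jv_{j+1}+\kappa q_{j+1}}{r_j+\kappa}.$$

Then $v_j\le u_j$, because $v_j\le q_j$. By (3.2.2),

$$(r_j+\kappa)u_{j+1}\le(r_j-1)v_j+\kappa q_j\le(r_j-1+\kappa)u_j .$$

For $j=0$, the last step uses $v_0,q_0\le1$. For $j\ge1$, it holds because the middle expression equals $(r_j-1-r_{j-1})v_j+(r_{j-1}+\kappa)u_j$. Now $1-z\le e^{-z}$ and $(1+z)^\kappa\le1+\kappa z$ for $z\ge0$, so

$$v_n\le\prod_{j<n}\frac{1-(1-\kappa)\nu_j}{1+\kappa\nu_j}\le e^{-\sum_{j<n}\nu_j}\left(\prod_{j<n}\frac{e^{\nu_j}}{1+\nu_j}\right)^{\kappa}.$$

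The function $e^z/(1+z)$ increases for $z\ge0$, and $\nu_j\le1/(j+1)$. The last product is therefore at most $e^{H_n}/(n+1)$, where $H_n=\sum_{k=1}^n1/k$. By convexity, $H_n\le\int_{1/2}^{n+1/2}dz/z=\ln(2n+1)$, so the product is less than $2$. Finally, $2^\kappa\le1+\kappa$. $\square$

With $\kappa=1$, these bounds involve neither $L$ nor $N$. Part (i) covers all three step size regimes of Theorem 1(i).

The constants of [5] can also be read from Theorem 2 without appeal to $\mu\equiv0$. Conditions 2 and 3, together with $|h-1_c|\le1$, imply Condition 4. Taylor's formula then gives $0\le\mu_{j+1}\le\mu_j-\nu_js_j+\eta\nu_j^2$ almost surely. Hence $\kappa=\min(1,\eta\max_{j<n}\nu_j)$ is admissible.

- In Theorem 1(ii), either equation in (3.1.1) forces $\eta<\epsilon\delta$ and $\Pi_n\le(\epsilon\delta-\eta)/(1-\eta)<1$. Since $\kappa<\eta$, we obtain $E[\mu_n]<\eta+(1-\eta)\Pi_n\le\epsilon\delta$, and (3.2.1) applies.
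- In Theorem 1(iii), $\kappa\le LN\gamma_0/(2\theta)$. Hence $E[\mu_n]\le\epsilon\delta/(1+\delta)$ once $\theta\sum_{j<n}\gamma_j$ reaches the right side of (3.1.2). Then (3.2.1) controls all $m\ge n$.

The second statement has a factor $\theta$ that is absent from (3.1.2), and it is restricted to $m\ge n$. Both features are needed in Theorem 2. In the example above, $\mu_0=\frac12$ and $\mu_n\ge\frac12-\theta\sum_{j<n}\gamma_j$.

## IV. CONCLUSIONS

The main theorem of [5] follows in full from the fact that a differentiable function has zero slope at an interior minimum. The same fact shows that its hypotheses admit only an identically zero error. For bounded errors under Condition 4, convergence and finite sample bounds still hold, because the error never increases and the overshoot occurs at most once.

Theorem 2 does not turn (2.3.1) into a learner for a nontrivial concept class. Condition 4 forces $h(w_0-t\mathbf 1,\cdot)=1_c$ almost surely for every $t\ge1/\theta$. For fixed $h$, $w_0$ and $P_X$, it can therefore hold for only one concept, up to null sets. It fails for the networks (2.2.1) when $P_X(c)>0$, since their output weights eventually become negative along the ray. A guarantee for a richer class would need a different update or a different descent condition.
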